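# Sharp Error Rates in the Almost Sure Invariance Principle for Linear Stochastic Adaptive Algorithms

Claude

*Autonomous unpublished manuscript*

Kouritzin$^{(15)}$ proved that Gaussian approximations with error $t^{1/2-\gamma}$ for the partial sums of $\{A_k\}$ and $\{b_k\}$ yield one with error $t^{1/2-\delta}$ for the algorithm

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k).$$

His exponent satisfies $\delta\le\gamma/8$ and $\delta<\lambda-\frac12$, where $\lambda$ is the least eigenvalue of the mean matrix. Under his hypotheses we obtain $\delta=\min\{\gamma,\lambda-\frac12\}$, provided $\gamma<\frac12$ and the two numbers differ, and we show that neither number can be increased. We then remove the term $\lambda-\frac12$ for weakly dependent data with a nondegenerate Brownian limit, by changing the Brownian motion. For i.i.d. data with nondegenerate noise and suitable moments, this gives the optimal errors $o(t^{1/p})$ for every $\lambda\ge\frac12$ and $O(\log t)$ for every $\lambda>\frac12$.

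**KEY WORDS:** Almost sure invariance principles; stochastic approximation; adaptive filtering; Komlós–Major–Tusnády rates; exact coupling.

## 1. INTRODUCTION

The recursion

$$h_{k+1}=h_k+\frac1k(b_k-A_kh_k),\qquad k=1,2,3,\ldots\tag{1.1}$$

is the linear form of the procedure of Robbins and Monro.$^{(17)}$ It estimates $h_*=A_*^{-1}b_*$, where $A_*$ and $b_*$ are the long-run averages of the data. When $A_k\equiv I$, the scaled error $n(h_{n+1}-h_*)$ is a partial sum. For i.i.d. summands, the best Gaussian approximation of such a sum is known from Komlós, Major, and Tusnády$^{(13)}$ and from its vector versions.$^{(6,7,23)}$ We ask whether the general algorithm can be approximated as accurately as the partial sums that drive it.

Almost sure approximations for stochastic approximation procedures were obtained by Ruppert,$^{(18)}$ Berger,$^{(2)}$ and Heunis,$^{(11)}$ among others. The idea of transferring an invariance principle from random coefficients to the output is due independently to Walk,$^{(20)}$ who treated the loglog form, and to Kouritzin,$^{(15)}$ whose theorem is our starting point. That theorem turns an error $t^{1/2-\gamma}$ into $t^{1/2-\delta}$ for $\delta\le\gamma/8$ and $\delta<\lambda-\frac12$. Even for bounded i.i.d. data it therefore gives nothing below $t^{7/16}$, and its gain over $t^{1/2}$ vanishes as $\lambda\downarrow\frac12$.

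Berger$^{(3)}$ proved a transfer theorem of the same kind. We have seen only its abstract, which does not specify the rate. For nonlinear procedures with martingale noise, Zhang$^{(24)}$ obtained the error $t^{1/2-\tau}$ with an unspecified $\tau>0$ when $\lambda>\frac12$, and $t^{1/2}$ times a power of $\log t$ when $\lambda=\frac12$. More recent strong approximations concern averages or sums of iterates,$^{(4,21)}$ constant gains,$^{(12)}$ or grids of times for noise with a smooth density.$^{(14)}$ We know of no earlier general result giving the partial-sum rate for the iterates of Eq. (1.1) themselves.

Our first theorem is pathwise and assumes nothing about dependence. Under a spectral condition and a condition on the partial sums of the $A_k$, the rate of the data passes to the algorithm unchanged, apart from one explicit transient term. For polynomial rates the converse holds too. The matrices need not be symmetric, and their sums need only be controlled to about the square of the required error. Under Kouritzin's hypotheses, the theorem replaces $\gamma/8$ by $\gamma$.

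The transient term is responsible for the restriction $\delta\le\lambda-\frac12$. In general no choice of Gaussian process removes it (Example 4). Our second theorem removes it when the limit is a nondegenerate Brownian motion and the data satisfy a mild condition of weak dependence. For polynomial rates this theorem includes the critical value $\lambda=\frac12$, below which the conclusion can fail even for bounded i.i.d. data.

Several of our tools are borrowed. The estimate of iterated sums follows the dyadic argument of Young.$^{(22)}$ Steering one process toward another by an adapted shift of the noise is the device of asymptotic coupling.$^{(5,10)}$ The last step of the second proof uses the coupling theorem of Goldstein.$^{(9)}$

Section 2 gives the notation and conditions. Sections 3 and 4 each state and prove one of the two theorems. Section 5 supplies the facts about Gaussian processes used there, and Section 6 treats i.i.d. data and sharpness.

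## 2. NOTATION, CONDITIONS, AND EXAMPLE

Let $A_k$ be random $d\times d$ matrices, let $b_k$ be random vectors in $\mathbb R^d$, and let $h_1$ be nonrandom. Fix a nonrandom matrix $A_*$ and vector $h_*$, and put $v_k=h_k-h_*$ and $z_k=b_k-A_kh_*$. Then

$$v_{k+1}=v_k+\frac1k(z_k-A_kv_k).\tag{2.1}$$

We use the following notation.

- $|\cdot|$ is the Euclidean norm or the operator norm, and $s^B=\exp(B\log s)$.
- $a\ll b$ means $|a|\le Cb$, where $C$ may depend on $\omega$ but not on the running indices. We write $a\asymp b$ if $a\ll b\ll a$. Bounds in $t$ refer to $t\ge1$.
- $\lambda$ is the least real part of an eigenvalue of $A_*$.
- $S_t=\sum_{k\le t}z_k$, $\;M_t=\sum_{k\le t}(A_k-A_*)$, and $y_t=\lfloor t\rfloor v_{\lfloor t\rfloor+1}$.
- $t_j=2^j-1$, $\;J_j=[t_j,t_{j+1}]$, and $\operatorname{osc}_jf=\sup_{t\in J_j}|f_t-f_{t_j}|$.
- $K(t,s)=\left(\frac{s+1}{t+1}\right)^{A_*-I}$ and $\Gamma=K(t_{j+1},t_j)=2^{I-A_*}$.

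For a right-continuous path $f$ with left limits, let $\Phi(f)$ be the solution $g$ of

$$g_t=f_t+(I-A_*)\int_0^t\frac{g_s}{s+1}\,ds.\tag{2.2}$$

Variation of constants gives

$$\Phi(f)_t=f_t+\int_0^tK(t,s)\frac{I-A_*}{s+1}f_s\,ds.\tag{2.3}$$

If $X$ is a semimartingale with $X_0=0$, then $\Phi(X)_t=\int_0^tK(t,s)\,dX_s$, which is the approximating process of Ref. 15. Restarting Eq. (2.2) at $t_j$, we get for $t\in J_j$

$$\Phi(f)_t=K(t,t_j)\Phi(f)_{t_j}+\Phi_j(f)_t,\qquad|\Phi_j(f)_t|\le C\operatorname{osc}_jf.\tag{2.4}$$

Here $\Phi_j(f)$ is given by Eq. (2.3) with $f-f_{t_j}$ in place of $f$ and lower limit $t_j$. The constant $C$ depends only on $A_*$.

Fix $\kappa\ge1$ and put $w(t)=(1+\log t)^\kappa$. A *rate* is a nonrandom, positive, locally bounded function $r$ on $[1,\infty)$ that is regularly varying of index $\theta\in[0,\frac12)$ and satisfies $w\ll r$. The main examples are $t^\theta$ with $\theta>0$, and $1+\log t$ when $\kappa=1$. We write $r_j=r(2^j)$ and $w_j=w(2^j)$.

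For $0\le i\le j$, let $\mathcal D_{j,i}$ be the partition of $(t_j,t_{j+1}]$ into intervals of length $2^i$. For $T=(a,b]$ put $f(T)=f_b-f_a$, and set

$$V_{j,i}(f)^2=2^{-j}\sum_{T\in\mathcal D_{j,i}}|f(T)|^2.$$

We call a vector- or matrix-valued path $f$ *diffusive* (of order $\kappa$) if

$$|f_n-f_m|^2\ll w_j(n-m)\ \text{ for integers }m<n\text{ in }J_j,\qquad\sum_{i=0}^jV_{j,i}(f)^2\ll w_j.\tag{2.5}$$

By Lemma 3, Brownian motion is a.s. diffusive of order 1, and the Gaussian processes of Ref. 15 are a.s. diffusive of order 4.

Theorem 1 uses two conditions.

**(H1).** $\lambda>\max\{\theta,\frac12-\theta\}$.

**(H2).** Almost surely $\sum_{k\le n}|A_k|\ll n$ and $|M_n-X^A_n|\ll r(n)^2/w(n)$, where $X^A$ is a process with a.s. diffusive paths.

Condition (H1) holds whenever $\lambda>\frac12$, and also when $\lambda=\frac12$ and $\theta>0$. In (H2) one may take $X^A=0$, so a strong law with a rate is enough.

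Theorem 2 also uses the following condition of weak dependence.

**(H3).** On an extension of the probability space there are random step functions $\zeta_j$ on $J_j$, jumping only at integers, such that

(i) for $j\ge1$, $\zeta_j$ is independent of $\sigma\big(\zeta_0,\ldots,\zeta_{j-1};\ (A_k,b_k),\,k\le t_{j-1}\big)$;

(ii) $\operatorname{osc}_j(S-\zeta_j)\ll r_j$ a.s.

For comparison we record the hypotheses of Ref. 15, omitting one condition on the kernel that we do not need.

**(K).** The $A_k$ are symmetric and positive semi-definite, $\lambda>\frac12$, and for some $0<\gamma\le\frac12$

$$|S_t-X_t|+|M_t-X^A_t|\ll t^{1/2-\gamma}\quad\text{a.s.}$$

The entries of $(X,X^A)$ form a continuous Gaussian process $\int_0^t\mathcal E(t,u)B\,dW_u$, with $W$ a Brownian motion and $B$ a constant matrix. The nonrandom kernel satisfies $\sum_{p=0}^qe_p\ll1+\log q$, where

$$e_0=\sup_{u\le t\le u+1}|\mathcal E(t,u)|,\qquad e_p=\sup_{u\ge0}|\mathcal E(\lceil u\rceil+p,u)-\mathcal E(\lceil u\rceil+p-1,u)|.$$

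**Example 1.** Condition (H3) holds in each of the following cases.

(a) The pairs $(A_k,b_k)$ are independent. Take $\zeta_j=S-S_{t_j}$.

(b) Each $(A_k,b_k)$ is a function of $(\varepsilon_i)_{i\le k}$, where the $\varepsilon_i$ are independent, and

$$\sup_m\sum_{k>m}\big\|z_k-E[z_k\mid\varepsilon_{m+1},\ldots,\varepsilon_k]\big\|_2<\infty.$$

Let $\zeta_j$ be the partial sums of these conditional expectations with $m=t_j$. Then $\operatorname{osc}_j(S-\zeta_j)$ is bounded in $L^2$. Since $\sum r_j^{-2}<\infty$, the Borel–Cantelli lemma gives (ii). The data need not be mixing.

(c) The data are absolutely regular with $\sum_j\beta(\lceil r_j\rceil)<\infty$, and $|S_t-X_t|\ll r(t)$ a.s. for some diffusive $X$. For $\theta>0$, the decay $\beta(n)\ll(\log n)^{-2}$ is enough.

To check (c), put $s_j=t_j+\min\{\lceil r_j\rceil,2^j\}$ and $\zeta_j^0(t)=S_{t\vee s_j}-S_{s_j}$. By Eq. (2.5), $\operatorname{osc}_j(S-\zeta^0_j)\ll(w_jr_j)^{1/2}+r_j\ll r_j$. Berbee's lemma$^{(1)}$ gives a copy $\zeta_j$ of $\zeta_j^0$ that is independent of the data up to $t_j$ and satisfies $P(\zeta_j\ne\zeta^0_j)\le\beta(s_j-t_j)$. This copy is a function of the data up to $t_{j+1}$ and of a fresh uniform variable, so (i) holds. The Borel–Cantelli lemma gives (ii).

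## 3. AN ALMOST SURE INVARIANCE PRINCIPLE WITHOUT LOSS OF RATE

**Theorem 1.** Assume (H1) and (H2). Let $X$ be a continuous process with $X_0=0$ and a.s. diffusive paths, and put $Y=\Phi(X)$. Consider the statements

$$|S_t-X_t|\ll r(t)\quad\text{a.s.},\tag{3.1}$$

$$|y_t-Y_t-(t+1)^{I-A_*}\xi|\ll r(t)\quad\text{a.s.}\tag{3.2}$$

(a) If Eq. (3.1) holds and no eigenvalue of $A_*$ has real part $1-\theta$, then Eq. (3.2) holds for some random vector $\xi$. If $\lambda>1-\theta$, one may take $\xi=0$.

(b) If $\theta>0$ and Eq. (3.2) holds for some random vector $\xi$, then Eq. (3.1) holds.

**Corollary 1.** Assume (K), with $\gamma<\frac12$ and $\gamma\ne\lambda-\frac12$. Then

$$|y_t-\Phi(X)_t|\ll t^{1/2-\delta}\quad\text{a.s.},\qquad\delta=\min\{\gamma,\lambda-\tfrac12\}.$$

**Remark 1.** In the two excluded cases, lowering $\gamma$ shows that every $\delta<\min\{\gamma,\lambda-\frac12\}$ is admissible. Examples 3 and 4 show that neither term in the minimum can be increased.

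**Remark 2.** For $0<\theta<\frac12$ and $\lambda>1-\theta$, the theorem says that under (H2) the data and the algorithm satisfy invariance principles with exactly the same rate.

### 3.1. Proof of Theorem 1

All arguments in this section are carried out for a fixed $\omega$. Define

$$\hat S_t=y_t-(I-A_*)\int_0^t\frac{y_s}{s+1}\,ds,\qquad\text{so that}\qquad y=\Phi(\hat S).\tag{3.3}$$

The main step is to show that $\hat S$ stays close to $S$.

**Proposition 1.** Assume (H1) and (H2). Let $S^\circ$ be either $S$ or $\hat S$, and suppose that $\operatorname{osc}_j(S^\circ-X)\ll r_j$ for a diffusive path $X$. Then $\operatorname{osc}_j(\hat S-S)\ll r_j$.

*Proof of Theorem 1.* (a) Proposition 1 with $S^\circ=S$ gives $\operatorname{osc}_j(\hat S-X)\ll r_j$. Since $y-Y=\Phi(\hat S-X)$, Lemma 1 below gives Eq. (3.2).

(b) The map $\Phi$ sends the constant path $\xi$ to $(t+1)^{I-A_*}\xi$. Let $g=\Phi(\hat S-X-\xi)$, so that $|g_t|\ll r(t)$ by hypothesis. Because $\theta>0$, Eq. (2.2) gives

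$$|\hat S_t-X_t-\xi|\ll r(t)+\int_0^t\frac{|g_s|}{s+1}\,ds\ll r(t).$$

Proposition 1 with $S^\circ=\hat S$ now gives $\operatorname{osc}_j(\hat S-S)\ll r_j$. Finally $\sum_{i\le j}r_i\ll r_j$, again because $\theta>0$, and Eq. (3.1) follows. □

*Proof of Corollary 1.* Take $\kappa=4$ and $r(t)=t^\theta$ with $\frac12-\gamma\le\theta<\frac12$. By Lemma 3, $X$ and $X^A$ are diffusive. As in Ref. 15, positivity controls the norms:

$$\sum_{k\le n}|A_k|\le\operatorname{tr}(nA_*+M_n)\ll n.$$

Since $r\ll r^2/w$, Conditions (H1) and (H2) hold.

If $\gamma<\lambda-\frac12$, take $\theta=\frac12-\gamma$ and $\xi=0$. Otherwise choose $\theta\in[\frac12-\gamma,1-\lambda)$ so that $1-\theta$ is not an eigenvalue. Since $A_*$ is symmetric, $|(t+1)^{I-A_*}\xi|\ll t^{1-\lambda}$, and the claim follows from Eq. (3.2). □

### 3.2. Technical Bounds Required for Theorem 1

**Lemma 1.** Suppose that $\operatorname{osc}_jf\ll r_j$ and that no eigenvalue of $A_*$ has real part $1-\theta$. Then $|\Phi(f)_t-(t+1)^{I-A_*}\xi|\ll r(t)$ for some $\xi$. If $\lambda>1-\theta$, one may take $\xi=0$.

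*Proof.* By Eq. (2.4), the vectors $D_j=\Phi(f)_{t_j}$ satisfy $D_{j+1}=\Gamma D_j+\epsilon_j$ with $|\epsilon_j|\ll r_j$. Let $P_+$ and $P_-$ be the spectral projections of $A_*$ for the eigenvalues with real part below and above $1-\theta$, respectively. For some $\eta>0$,

$$|\Gamma^nP_-|\ll2^{(\theta-2\eta)n},\qquad|\Gamma^{-n}P_+|\ll2^{-(\theta+2\eta)n}\qquad(n\ge0).$$

Regular variation gives $r_i\ll r_j2^{\theta(i-j)+\eta|i-j|}$. Hence the series $\xi=P_+D_0+\sum_{i\ge0}\Gamma^{-i-1}P_+\epsilon_i$ converges, and

$$D_j-\Gamma^j\xi=\Gamma^jP_-D_0+\sum_{i<j}\Gamma^{j-1-i}P_-\epsilon_i-\sum_{i\ge j}\Gamma^{j-1-i}P_+\epsilon_i\ll r_j.$$

Equation (2.4) extends this bound to all of $J_j$. If $\lambda>1-\theta$, then $P_+=0$. □

Put $\sigma_j=(w_j2^j)^{1/2}$. Then $w_j\ll r_j\ll\sigma_j$, and (H2) implies

$$\operatorname{osc}_jM\ll\sigma_j+r_j^2/w_j=o(2^j).\tag{3.4}$$

**Lemma 2.** Under the hypotheses of Proposition 1, the sums

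$$Z_n=\sum_{t_j<k\le n}(A_k-A_*)(S^\circ_{k-1}-S^\circ_{t_j})$$

satisfy $|Z_n|\ll2^jr_j$ for all integers $n\in J_j$.

*Proof.* Since $1\ll r_j^2/w_j\ll2^j$, we can choose $l=l(j)\in\{0,\ldots,j\}$ with $2^l\asymp r_j^2/w_j$. Then $r_j\asymp(w_j2^l)^{1/2}$. For $l\le i\le j$ and integers $a,b\in J_j$ with $|b-a|\le2^i$, it follows that

$$|S^\circ_b-S^\circ_a|\ll(w_j2^i)^{1/2}.\tag{3.5}$$

Minkowski's inequality gives

$$V_{j,i}(S^\circ)\ll V_{j,i}(X)+2^{-i/2}r_j,\qquad V_{j,i}(M)\ll V_{j,i}(X^A)+2^{-i/2}r_j^2/w_j.$$

Therefore

$$\sum_{i=l}^jV_{j,i}(S^\circ)^2\ll w_j,\qquad\sum_{i=l}^jV_{j,i}(M)^2\ll w_j+\frac{r_j^2}{w_j}\ll\frac{r_j^2}{w_j}.\tag{3.6}$$

Let $k_i$ be the left endpoint of the member of $\mathcal D_{j,i}$ that contains $k$. Then $k_j=t_j$, and

$$S^\circ_{k-1}-S^\circ_{t_j}=(S^\circ_{k-1}-S^\circ_{k_l})+\sum_{i=l}^{j-1}(S^\circ_{k_i}-S^\circ_{k_{i+1}}).$$

By Eq. (3.5) and the bound $\sum_{k\le n}|A_k|\ll n$, the first term contributes $O(2^jr_j)$ to $Z_n$. The term with index $i$ contributes

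$$\sum_{T\in\mathcal D_{j,i+1}}M\big(T^+\cap(t_j,n]\big)\,S^\circ(T^-),$$

where $T^-$ and $T^+$ are the left and right halves of $T$.

At most one $T^+$ is cut by $n$. The halves contained in $(t_j,n]$ contribute at most $2^jV_{j,i}(M)V_{j,i}(S^\circ)$, by Cauchy–Schwarz. The cut half contributes $O\big((w_j2^i)^{1/2}\operatorname{osc}_jM\big)$. Summing over $i$ and using Eqs. (3.4) and (3.6), we obtain

$$|Z_n|\ll2^jr_j+2^j\Big(w_j\cdot\frac{r_j^2}{w_j}\Big)^{1/2}+\sigma_j\Big(\sigma_j+\frac{r_j^2}{w_j}\Big).$$

The last term is $O(2^jr_j)$, because $\sigma_j^2=2^jw_j$ and $w_j\ll r_j\ll\sigma_j$. □

*Proof of Proposition 1.* By Eq. (2.1),

$$y_k-y_{k-1}=z_k+(I-A_k)v_k.\tag{3.7}$$

Put $a_k=(k-1)\log(1+1/k)$, so that $0\le1-a_k\le2/k$. Then $\hat z_k=\hat S_k-\hat S_{k-1}$ satisfies

$$\hat z_k=z_k-(A_k-A_*)v_k+(1-a_k)(I-A_*)v_k.\tag{3.8}$$

Moreover, $|\hat S_t-\hat S_{k-1}|\ll|v_k|$ for $k-1\le t<k$. Define

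$$R_t=\sum_{k\le t}(A_k-A_*)v_k,\qquad\mu_j=\max_{2^j\le k\le2^{j+1}}|v_k|.$$

We have shown that

$$\operatorname{osc}_j(\hat S-S)\ll\operatorname{osc}_jR+\mu_j.\tag{3.9}$$

By Eq. (3.8), $v$ also solves Eq. (2.1) with $z_k$ replaced by $\hat z_k$ and $A_k$ replaced by the bounded matrices $A_*+(1-a_k)(I-A_*)$. So for either choice of $S^\circ$,

$$v_{k+1}=v_k+\frac1k\big(S^\circ_k-S^\circ_{k-1}-A^\circ_kv_k\big),\qquad\sum_{k\le n}|A_k^\circ|\ll n.$$

For $2^j\le k\le2^{j+1}$, write $v_k=u_k+(S^\circ_{k-1}-S^\circ_{t_j})/k$. Then $u_{2^j}=v_{2^j}$, and for $2^j\le k<2^{j+1}$

$$u_{k+1}-u_k=-\frac{A^\circ_kv_k}{k}+\frac{S^\circ_k-S^\circ_{t_j}}{k(k+1)}.$$

On this range $\sum_k|A_k^\circ|/k\ll1$, and $|S^\circ_k-S^\circ_{t_j}|\ll\sigma_j$ by Eq. (3.5). The discrete Gronwall inequality yields

$$\mu_j+\max_k|u_k|+\sum_k|u_{k+1}-u_k|\ll\nu_j,\qquad\text{where }\nu_j=|v_{2^j}|+2^{-j}\sigma_j.$$

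We now sum by parts in each of the two pieces of $R$. The piece containing $u_k$ is $O(\nu_j\operatorname{osc}_jM)$. The other piece is at most $2^{-j}\max_{n\in J_j}|Z_n|$. By Lemma 2 and Eq. (3.9),

$$\operatorname{osc}_j(\hat S-S)\ll r_j+\nu_j(1+\operatorname{osc}_jM).\tag{3.10}$$

It remains to bound $\nu_j$. For $j\ge1$ we have $2^j|v_{2^j}|\le2|y_{t_j}|$. For either choice of $S^\circ$, Eqs. (3.4) and (3.10) therefore give $\operatorname{osc}_j\hat S\le C\sigma_j+o(1)|y_{t_j}|$. By Eqs. (2.4) and (3.3),

$$|y_{t_{j+1}}-\Gamma y_{t_j}|\le C\sigma_j+o(1)|y_{t_j}|.$$

Choose $\lambda'\ne\frac12$ with $\max\{\theta,\frac12-\theta\}<\lambda'<\lambda$. The spectral radius of $\Gamma$ is $2^{1-\lambda}$. Hence, in a suitable norm $|\cdot|_*$,

$$|y_{t_{j+1}}|_*\le2^{1-\lambda'}|y_{t_j}|_*+C\sigma_j\qquad\text{for large }j.$$

Iteration gives $|y_{t_j}|\ll\sigma_j+2^{(1-\lambda')j}$, and so $\nu_j\ll2^{-j}\sigma_j+2^{-\lambda'j}$. With Eq. (3.4),

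$$\nu_j(1+\operatorname{osc}_jM)\ll w_j+\frac{r_j^2}{\sigma_j}+2^{-\lambda'j}\sigma_j+2^{-\lambda'j}\frac{r_j^2}{w_j}.$$

The first two terms are $O(r_j)$ because $w_j\ll r_j\ll\sigma_j$. The last two are $O(r_j)$ because $\lambda'>\frac12-\theta$ and $\lambda'>\theta$. Now apply Eq. (3.10). □

## 4. AN ALMOST SURE INVARIANCE PRINCIPLE DOWN TO THE CRITICAL EIGENVALUE

When $\lambda<1-\theta$, the term containing $\xi$ cannot in general be dropped from Eq. (3.2). In one dimension with $A_k\equiv\lambda<1$, a change of $h_1$ already moves $y_t$ by an amount of order $t^{1-\lambda}$. We shall absorb this term into a new Brownian motion.

We call a covariance matrix $\Sigma$ *nondegenerate* if $[\Sigma,A_*\Sigma,\ldots,A_*^{d-1}\Sigma]$ has rank $d$. Every nonsingular $\Sigma$ qualifies.

**Theorem 2.** Suppose that $\lambda>\frac12$, or that $\lambda=\frac12$ and $\theta>0$. Assume (H2) and (H3). Suppose that $|S_t-X_t|\ll r(t)$ a.s., where $X$ is a Brownian motion with nondegenerate covariance $\Sigma$. Then an extension of the probability space carries a Brownian motion $\tilde X$ with covariance $\Sigma$ such that

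$$\Big|\lfloor t\rfloor(h_{\lfloor t\rfloor+1}-h_*)-\int_0^t\Big(\frac{s+1}{t+1}\Big)^{A_*-I}d\tilde X_s\Big|\ll r(t)\quad\text{a.s.}$$

**Remark 3.** Nothing is assumed about the joint law of $X$ and the data beyond the stated bound. In particular, $X$ may depend on the whole future of the data. Under (K), with $\gamma<\frac12$ and a nondegenerate Brownian limit, Condition (H3) for $r(t)=t^{1/2-\gamma}$ thus gives $\delta=\gamma$, however close $\lambda$ is to $\frac12$.

We need the matrix

$$Q_j=\int_{J_j}K(t_{j+1},s)\,\Sigma\,K(t_{j+1},s)^T\,ds=2^jQ_0.\tag{4.1}$$

If $x^TQ_0x=0$, then $\Sigma\exp(\tau A_*^T)x=0$ for all $\tau$ in an interval. Differentiating gives $\Sigma(A_*^T)^kx=0$ for all $k$, and so $x=0$. Thus $Q_0$ is positive definite.

### 4.1. Proof of Theorem 2

Condition (H1) holds, so Proposition 1 and Lemma 3 give

$$\operatorname{osc}_j(\hat S-S)\ll r_j\quad\text{a.s.}\tag{4.2}$$

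Let $B_j=(X_t-X_{t_j})_{t\in J_j}$, and let $\mathbb W_j$ be its law.

*Step 1: a coupling that does not look ahead.* By (H3)(ii), there is a constant $c$ for which the event

$$G=\{\operatorname{osc}_j(\zeta_j-B_j)\le cr_j\text{ for all }j\}$$

has positive probability. Put $f=1_G/P(G)$, $\;p_j=E[f\mid\zeta_j]$, and $q_j=E[f\mid B_j]$. The $\zeta_j$ are independent, so the variables $p_j-1$ are projections of $f-1$ onto mutually orthogonal subspaces of $L^2$. The same is true of the $q_j-1$. By Bessel's inequality,

$$\sum_j\big(\|p_j-1\|_2^2+\|q_j-1\|_2^2\big)<\infty.\tag{4.3}$$

Let $\pi_j(\zeta_j,\cdot)$ be the conditional law of $B_j$ given $\zeta_j$ under $P(\cdot\mid G)$. Adjoin independent uniform variables $U_j$, independent of everything else. Construct $B_j'$ as a function of $(\zeta_j,U_j)$ whose conditional law given $\zeta_j$ is $\pi_j(\zeta_j,\cdot)$ if $p_j\ge\frac12$, and $\mathbb W_j$ otherwise.

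Let $\psi_j=1/p_j$ on $\{p_j\ge\frac12\}$ and $\psi_j=0$ elsewhere. For bounded measurable $\varphi$,

$$E\big[1_{\{p_j\ge1/2\}}\varphi(\zeta_j,B_j')\big]=E\big[f\psi_j\varphi(\zeta_j,B_j)\big].\tag{4.4}$$

Hence $\operatorname{osc}_j(\zeta_j-B_j')\le cr_j$ a.s. on $\{p_j\ge\frac12\}$. The probabilities $P(p_j<\frac12)\le4\|p_j-1\|_2^2$ are summable. Let $X'$ be the continuous path whose increments on $J_j$ are $B_j'$. By (H3)(ii) and Eq. (4.2),

$$\operatorname{osc}_j(\hat S-X')\ll r_j\quad\text{a.s.}\tag{4.5}$$

Equation (4.4) also shows that $B_j'$ has a density $g_j$ with respect to $\mathbb W_j$, namely

$$g_j(B_j)=E[f\psi_j\mid B_j]+P(p_j<\tfrac12).$$

Since $|\psi_j-1|\le2|p_j-1|$, we have

$$\|g_j-1\|_{L^2(\mathbb W_j)}\le\|q_j-1\|_2+\frac{2\|p_j-1\|_2}{P(G)}+4\|p_j-1\|_2^2.$$

By Eq. (4.3),

$$\sum_j\|g_j-1\|^2_{L^2(\mathbb W_j)}<\infty.\tag{4.6}$$

Finally, by (H3)(i), $B_j'$ is independent of

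$$\mathcal F_j=\sigma\big(\zeta_i,U_i,\ i<j;\ (A_k,b_k),\ k\le t_{j-1}\big),$$

where $\mathcal F_0$ is trivial.

*Step 2: cancelling each error two blocks later.* Put $\epsilon_j=\Phi_j(\hat S-X')_{t_{j+1}}$. Let $c_0=c_1=0$ and $c_j=\Gamma^2\epsilon_{j-2}$ for $j\ge2$. Then $|c_j|\ll r_j$ by Eq. (4.5). Since $\epsilon_{j-2}$ depends only on $B'_{j-2}$ and the data up to $t_{j-1}$, the vector $c_j$ is $\mathcal F_j$-measurable. Define

$$H_j(t)=\int_{t_j}^t\Sigma\,K(t_{j+1},s)^TQ_j^{-1}c_j\,ds,\qquad t\in J_j.$$

Write $\|\cdot\|_{CM}$ for the Cameron–Martin norm of $\mathbb W_j$. By Eq. (4.1), with a nonrandom constant $C$,

$$\Phi_j(H_j)_{t_{j+1}}=c_j,\qquad\operatorname{osc}_jH_j\le C|c_j|,\qquad\|H_j\|_{CM}^2=c_j^TQ_j^{-1}c_j\le C2^{-j}|c_j|^2.\tag{4.7}$$

Let $X''$ be the continuous path whose increments on $J_j$ are $B_j'+H_j$, and put $D_j=y_{t_j}-\Phi(X'')_{t_j}$. By Eq. (2.4), $D_0=0$ and $D_{j+1}=\Gamma D_j+\epsilon_j-c_j$. Induction gives

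$$D_j=\epsilon_{j-1}+\Gamma\epsilon_{j-2}\qquad(j\ge2).$$

The errors therefore do not accumulate, whatever the spectrum of $\Gamma$. By Eqs. (2.4), (4.5), and (4.7),

$$|y_t-\Phi(X'')_t|\ll r(t)\quad\text{a.s.}\tag{4.8}$$

*Step 3: the law of $X''$ is absolutely continuous with respect to that of $X$.* Let $H$ be a nonrandom Cameron–Martin path on $J_j$, and let $\ell_H$ be the corresponding Wiener integral. The variable $B_j'+H$ has density

$$g_j(b-H)\exp\big(\ell_H(b)-\tfrac12\|H\|_{CM}^2\big)$$

with respect to $\mathbb W_j$. Its relative entropy with respect to $\mathbb W_j$ is

$$\int g_j\log g_j\,d\mathbb W_j+\int\ell_H\,(g_j-1)\,d\mathbb W_j+\tfrac12\|H\|^2_{CM}\le\tfrac32\|g_j-1\|^2_{L^2(\mathbb W_j)}+\|H\|_{CM}^2.\tag{4.9}$$

Here we used $\log x\le x-1$ and Cauchy–Schwarz.

Fix $N$ and put $B_j^N=B_j'+H_j1_{\{|c_j|\le Nr_j\}}$. The shift in this expression is $\mathcal F_j$-measurable, as are $B^N_0,\ldots,B^N_{j-1}$, while $B_j'$ is independent of $\mathcal F_j$. We apply the chain rule for relative entropy, its convexity, and Eq. (4.9) conditionally on $\mathcal F_j$. For every $n$, the entropy of $(B_0^N,\ldots,B_n^N)$ relative to $\mathbb W_0\otimes\cdots\otimes\mathbb W_n$ is then at most

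$$\sum_{j\ge0}\Big(\tfrac32\|g_j-1\|^2_{L^2(\mathbb W_j)}+CN^22^{-j}r_j^2\Big).$$

This sum is finite by Eq. (4.6) and because $\theta<\frac12$. The densities thus form a uniformly integrable martingale, and the law of $(B_j^N)_{j\ge0}$ is absolutely continuous with respect to $\bigotimes_j\mathbb W_j$.

The events $\{|c_j|\le Nr_j\text{ for all }j\}$ increase with $N$ to an event of probability one. On the $N$th event, $(B_j^N)$ is the sequence of increments of $X''$. This proves the claim.

*Step 4: an exact coupling.* By Lemma 4, every tail event has probability 0 or 1 for $\Phi(X)$. By Step 3, it has the same probability for $\Phi(X'')$.

Goldstein's theorem$^{(9)}$ (see also Thorisson$^{(19)}$ [Chap. 4]) states that two random sequences in a Polish space whose laws agree on the tail $\sigma$-field can be coupled so that they coincide from some a.s. finite index on. We apply it to the successive pieces of the two processes on the intervals $J_j$, rescaled to $[0,1]$.

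After a further extension of the space, we obtain a process $\tilde Y$ with the law of $\Phi(X)$ such that a.s. $\tilde Y_t=\Phi(X'')_t$ for all large $t$. Then $\tilde X=\Phi^{-1}(\tilde Y)$ is a Brownian motion with covariance $\Sigma$, and Eq. (4.8) completes the proof. □

## 5. BOUNDS FOR THE GAUSSIAN PROCESSES

**Lemma 3.** (a) Brownian motion, with any covariance, is a.s. diffusive of order 1. (b) The processes $X$ and $X^A$ in (K) are a.s. diffusive of order 4.

*Proof.* (a) It is enough to treat a standard scalar Brownian motion. There are at most $4^{j+1}$ pairs of integers in $J_j$, so Gaussian tail bounds and the Borel–Cantelli lemma give the first part of Eq. (2.5).

Next, $V_{j,i}^2$ is the average of $2^{j-i}$ independent $\chi_1^2$ variables. Hence $\sum_iV_{j,i}^2$ has mean $j+1$ and standard deviation at most $\sum_{i\le j}2^{(1+i-j)/2}<5$. By Chebyshev's inequality, it exceeds $2(j+1)$ with probability at most $25/(j+1)^2$, which is summable.

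(b) Let $F$ denote the joint process. The following variance bound is essentially that of Ref. 15. For $u\in(l-1,l]$, the kernel representing $F_k-F_{k-1}$ vanishes if $k<l$ and has norm $O(e_{k-l})$ if $k\ge l$. The Itô isometry and Young's convolution inequality give

$$E|F_n-F_m|^2\ll\sum_{l=1}^n\Big(\sum_{m<k\le n,\ k\ge l}e_{k-l}\Big)^2\le(n-m)\Big(\sum_{p=0}^ne_p\Big)^2\ll(n-m)(1+\log n)^2.$$

As in (a), it follows that a.s. $|F_n-F_m|^2\ll(n-m)(j+1)^3$ for integers $m<n$ in $J_j$. Therefore $\sum_iV_{j,i}(F)^2\ll(j+1)^4$. □

The next lemma is a form of the known Liouville property of Ornstein–Uhlenbeck processes; compare Priola and Zabczyk.$^{(16)}$

**Lemma 4.** Let $\lambda\ge\frac12$, and let $X$ be a Brownian motion with nondegenerate covariance. Then $Y=\Phi(X)$ has a trivial tail $\sigma$-field.

*Proof.* The process $Y$ is Markov. Given $Y_{t_j}=x$, Eqs. (2.4) and (4.1) show that $\Gamma^{-n}Y_{t_{j+n}}$ is normal with mean $x$ and covariance

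$$C_n=2^{j-1}\sum_{k=1}^n\Lambda^kQ_0(\Lambda^T)^k,\qquad\Lambda=2^{A_*-I/2}.$$

All eigenvalues of $\Lambda$ have modulus at least 1, so $(\Lambda^T)^ka\not\to0$ for every $a\ne0$. Thus $a^TC_na\uparrow\infty$. By compactness of the unit sphere, the least eigenvalue of $C_n$ tends to infinity.

Let $\phi_j(x)$ be the probability of a given tail event when $Y$ starts from $x$ at time $t_j$. By the Markov property, $|\phi_j(x)-\phi_j(x')|$ is at most the total variation distance between $N(x,C_n)$ and $N(x',C_n)$. This distance tends to zero, so $\phi_j$ is constant. The event is therefore independent of $\{Y_t,\,t\le t_j\}$ for every $j$, and hence of itself. □

## 6. FURTHER EXAMPLES

**Example 2 (i.i.d. data).** Let the pairs $(A_k,b_k)$ be i.i.d. and integrable, with $A_*=EA_1$ and $A_*h_*=Eb_1$. Suppose that $z_1$ has a finite, nondegenerate covariance $\Sigma$. Below, $\tilde X$ denotes a Brownian motion with covariance $\Sigma$ on an extension of the probability space.

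**Corollary 2.** (a) Let $\lambda\ge\frac12$ and $p>2$, and suppose that $E|A_1|^q<\infty$ for some $q>p/2$. Then there is an $\tilde X$ with $y_t-\Phi(\tilde X)_t=o(t^{1/p})$ a.s. if and only if $E|z_1|^p<\infty$.

(b) Let $\lambda>\frac12$, and suppose that $E\exp\big(s(|A_1|+|b_1|)\big)<\infty$ for some $s>0$. Then there is an $\tilde X$ with $y_t-\Phi(\tilde X)_t=O(\log t)$ a.s. The error cannot be $o(\log t)$ unless $z_1$ is Gaussian.

*Proof.* Partial sums of centered i.i.d. vectors can be approximated a.s. by Brownian motion with error $o(t^{1/p})$ under a $p$th moment, $p>2$,$^{(6,7)}$ and with error $O(\log t)$ under an exponential moment.$^{(23)}$ Take $\kappa=1$. Condition (H3) holds by Example 1(a), and $\sum_{k\le n}|A_k|\ll n$ by the strong law.

(a) Suppose that $E|z_1|^p<\infty$, so that $S_t-X_t=o(t^{1/p})$ a.s. By Egorov's theorem, $|S_t-X_t|\ll\varepsilon(t)t^{1/p}$ a.s. for a nonrandom decreasing function $\varepsilon(t)\to0$. Replacing $\varepsilon(t)$ by its average over $[1,t]$ with respect to $ds/s$ makes it larger and slowly varying, and it still tends to zero. Put $r(t)=\varepsilon(t)t^{1/p}$.

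We may assume $q\ne2$. Then $M_n-X^A_n=o(n^{1/q})$ a.s., where $X^A=0$ if $q<2$, by the Marcinkiewicz–Zygmund law, and $X^A$ is a Brownian motion if $q>2$. Since $1/q<2/p$, Condition (H2) holds, and Theorem 2 applies.

Conversely, suppose that the approximation holds, and put $Y=\Phi(\tilde X)$. Equation (2.3) gives $|Y_t|\ll t^{1/2+\eta}$ for each $\eta>0$. Hence $|v_n|\ll n^{-1/2+\eta}$ and $Y_n-Y_{n-1}=O(\sqrt{\log n})$. Also $|A_n|=o(n^{1/q})$ a.s., and $1/q-\frac12<1/p$. Equation (3.7) now gives $z_n=o(n^{1/p})$ a.s., so $E|z_1|^p<\infty$ by the Borel–Cantelli lemma.

(b) Apply Theorem 2 with $r(t)=w(t)=1+\log t$.

Suppose the error were $o(\log t)$. As in (a), we would have $(I-A_n)v_n\to0$ and $Y_t/t\to0$. By Eqs. (2.2) and (3.7), for each $c>0$ the increments of $S-\tilde X$ over subintervals of $[0,n]$ of length $\lfloor c\log n\rfloor$ would be uniformly $o(\log n)$. By the theorem of Erdős and Rényi,$^{(8)}$ the limits of the largest averages over such intervals determine the law of the summands. Every linear functional of $z_1$ would therefore be Gaussian. □

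In the remaining examples $d=1$, $A_k\equiv\lambda$, and $h_1=h_*=0$. We write $W$ for a standard Brownian motion.

**Example 3 (the exponent $\gamma$ is sharp).** Let $\lambda>\frac12$ and $0<\gamma<\frac12$, and put

$$b_k=W_k-W_{k-1}+(-1)^kk^{1/2-\gamma}.$$

Condition (K) holds, so $v_n\to0$ a.s. By Eq. (3.7), $|y_n-y_{n-1}|\sim n^{1/2-\gamma}$. For any Brownian motion $\tilde X$, the unit increments of $\Phi(\tilde X)$ are $O(\sqrt{\log n})$. Hence $y_t-\Phi(\tilde X)_t$ is not $o(t^{1/2-\gamma})$.

For $0<\lambda<1$, Eq. (2.1) has the explicit solution

$$y_n=m_n\sum_{k\le n}\frac{b_k}{m_k},\qquad m_n=n\prod_{k=2}^n\Big(1-\frac\lambda k\Big)\sim\text{const}\cdot n^{1-\lambda}.\tag{6.1}$$

**Example 4 (the exponent $\lambda-\frac12$ is sharp without (H3)).** Let $\frac12<\lambda<1$, and let $\varepsilon_n\to0$ be any positive sequence. We construct data satisfying (K) for every $\gamma<\frac12$, such that no Gaussian sequence $\{G_n\}$, on any extension of the space, satisfies

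$$|y_n-G_n|\ll\varepsilon_nn^{1-\lambda}\quad\text{a.s.}\tag{6.2}$$

The construction stores information about the future in the digits of the first observation. Put $b_1=W_1+\eta$ and $b_k=W_k-W_{k-1}$ for $k\ge2$, where $\eta\in[0,1]$ is a function of $W$ to be chosen. Condition (K) holds for any such $\eta$. By Eq. (6.1), $y_n=y_n^0+m_n\eta$, where $y_n^0$ is centered Gaussian with variance asymptotic to $n/(2\lambda-1)$.

Set $\ell_0=1$, and for $i\ge1$ define

$$\rho_i=\ell_{i-1}/2,\qquad\ell_i=\rho_i/(i+1),\qquad E_i=\rho_i\mathbb Z+[0,\ell_i].$$

Choose $n_i\uparrow\infty$ with $\varepsilon_{n_i}\le\rho_i/i$. Every closed interval of length $\ell_{i-1}$ contains a component of $E_i-y^0_{n_i}/m_{n_i}$. Starting from $[0,1]$, select the leftmost such component at each stage, and let $\eta$ be the point common to the resulting nested intervals. Then $y_{n_i}/m_{n_i}\in E_i$ for every $i$.

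If Eq. (6.2) held, then a.s.

$$\operatorname{dist}(G_{n_i}/m_{n_i},E_i)\le\rho_i/\sqrt i\qquad\text{for all large }i.\tag{6.3}$$

Moreover, $G_n/\sqrt n$ would have a nondegenerate normal limit, so the variance of $G_n/m_n$ would tend to infinity.

A unimodal density $\varphi$ satisfies $\sum_{k\in\mathbb Z}\varphi(x+k\rho)\le1/\rho+\max\varphi$. For large $i$, the $i$th event in Eq. (6.3) would therefore have probability at most $2\big(1/(i+1)+2/\sqrt i\big)$. This tends to zero, a contradiction. Taking $\varepsilon_n=1/\log(n+1)$ excludes every $\delta>\lambda-\frac12$ at once. It also shows that (H3) cannot be dropped from Theorem 2.

**Example 5 (the threshold $\lambda=\frac12$ is sharp).** Let $0<\lambda<\frac12$, and let the $b_k$ be independent symmetric signs. By Eq. (6.1), $y_n/m_n$ converges a.s. to $\sum_kb_k/m_k$. The fourth cumulant of this limit is $-2\sum_km_k^{-4}\ne0$, so the limit is not Gaussian. Limits in law of Gaussian variables are Gaussian, so no Gaussian sequence approximates $y_n$ with error $o(n^{1-\lambda})$. In particular, the conclusion of Theorem 2 fails for every rate.
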